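# Robust Correction for Attenuation: Optimal Rates and Variable Selection in Measurement Error Models Without Response Moments

Claude

*Autonomous unpublished manuscript*

This article studies sparse linear and partially linear models with additive measurement errors when only the covariance matrix of those errors is known and the model error need have no moments. The covariates and measurement errors are sub-Gaussian, the covariates are well conditioned, and the model error is independent of both. Bounds $s$ and $\sigma$ on the sparsity and Euclidean norm of the $d$ coefficients are given. Let $\alpha$ be a lower bound on the probability that the model error lies in $[-\sigma,\sigma]$; in the partially linear model, this refers to the difference of two model errors. For measurement errors independent of the covariates, we construct a polynomial-time estimator with error of order $\sigma\alpha^{-1}\{s\log(ed/s)/n\}^{1/2}$. For $\alpha\le0.9$, this rate, capped at $\sigma$, is minimax. It cannot be improved even with exactly observed covariates and normal model errors. With finitely many fixed signals and $\log d=o(n)$, thresholding and refitting give the oracle property. If only the conditional mean and covariance of the measurement errors are specified, a threshold appears: the root-$n$ rate is attainable for $\alpha>1/2$ and, in the worst case, unattainable for $\alpha<1/2$.

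KEY WORDS: Calibration; Contaminated response; Errors-in-variables; High dimension; Minimax rate; Oracle property.

## 1. INTRODUCTION

The correction for attenuation removes the bias of least squares by subtracting the covariance matrix $\Sigma_{uu}$ of the measurement errors from that of the observed covariates (Fuller 1987). It needs no model for the distribution of the covariates or of their errors. However, it is linear in the response, so one outlier can ruin it.

Liang and Li (2009) met this difficulty in variable selection for partially linear models. Their penalized least squares procedure uses only $\Sigma_{uu}$, but requires moments of the model error. They observed that the subtraction does not carry over to the quantile loss. For contaminated responses they therefore turned to orthogonal regression, as had Zamar (1989) and He and Liang (2000). Their robust procedure requires the model and measurement errors to be jointly elliptical, with covariance known up to scale. Independent, nondegenerate, jointly elliptical variables are normal (Kelker 1970), so it does not cover outliers that arise independently of the measurement errors. They also left the high-dimensional problem open.

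Later work treats parts of this problem. Loh and Wainwright (2012), Belloni, Rosenbaum, and Tsybakov (2017), and Datta and Zou (2017) extended the correction to high dimensions under sub-Gaussian model errors, and Belloni et al. established minimax rates. Wang, Stefanski, and Zhu (2012) corrected a smoothed quantile loss for normal or Laplace measurement errors. The characteristic function estimators of Nghiem, Byrd, and Potgieter (2020) and Ben-Moshe (2021) do not use $\Sigma_{uu}$, but need asymmetric and nonnormal covariates, respectively. Feng, Wang, and Zhou (2026) allowed both heavy tails and measurement error, and bounded prediction error in principal components space. For exactly observed covariates, d'Orsi et al. (2021) obtained the rate $\alpha^{-1}(s\log d/n)^{1/2}$ when only a fraction $\alpha$ of the model errors is small.

We ask whether that robustness is possible when the covariates are mismeasured and only $\Sigma_{uu}$ is known. We assume well-conditioned sub-Gaussian covariates, sub-Gaussian measurement errors, an independent model error, and known bounds on the sparsity and norm of the coefficients. The answer has two parts.

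If the measurement errors are independent of the covariates, the error-free minimax rate is attainable however small $\alpha$ is. The method keeps the direct subtraction of $\Sigma_{uu}$ and replaces the response by a calibrated pseudo-response. If only two conditional moments of the measurement errors are specified, which is all that the classical correction uses, root-$n$ estimation is possible for $\alpha>1/2$ and impossible in general for $\alpha<1/2$. We know of no earlier result of either kind, even for one covariate.

Section 2 gives the calibrated estimator, its optimality, and its oracle property. Section 3 establishes the threshold at $1/2$, and Section 4 discusses limitations. The Appendix contains the regularity conditions and all proofs.

## 2. CALIBRATED LEAST SQUARES METHOD

We observe $n\ge2$ independent copies of $(W,Z,Y)$, where

$$
Y=X^{\mathrm T}\beta+\nu(Z)+\varepsilon,\qquad W=X+U,\qquad \|\beta\|_0\le s,\quad \|\beta\|\le\sigma. \tag{1}
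$$

Here $X\in\mathbb R^d$ is latent, $Z$ is scalar, $1\le s\le d$, and $\varepsilon$ is independent of $(X,Z,U)$. We consider two settings, with $0<\alpha\le1$.

**(L)** The model is linear, so $\nu$ and $Z$ are absent, and $P(|\varepsilon|\le\sigma)\ge\alpha$.

**(PL)** The unknown function $\nu$ has total variation at most $\sigma\sqrt n$, and $P(|\varepsilon-\varepsilon'|\le\sigma)\ge\alpha$ for an independent copy $\varepsilon'$ of $\varepsilon$.

No symmetry, density, or moment of $\varepsilon$ is assumed. If $\varepsilon$ puts mass $\alpha_0$ in any interval of length $\sigma$, the error condition in (PL) holds with $\alpha=\alpha_0^2$. In this section we assume

**(I)** $U$ is independent of $(X,Z)$, with mean zero and known, possibly singular, covariance matrix $\Sigma_{uu}$.

Conditions (a) and (b) in the Appendix say that $X$ and $U$ are sub-Gaussian and that $\operatorname{cov}(X|Z)$ is well conditioned, in terms of a constant $\kappa$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$. The procedure is tuned with $(s,\sigma,\alpha,\kappa)$.

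*Working sample.* Under (L), put $N=n$ and $\Sigma=\Sigma_{uu}$. Under (PL), order the data by $Z$, take differences within $N=\lfloor n/2\rfloor$ disjoint consecutive pairs (compare Yatchew 1997), and put $\Sigma=2\Sigma_{uu}$. Divide the responses by $\sigma$; final estimates are multiplied by $\sigma$. Reusing the notation, we have

$$
Y_i=X_i^{\mathrm T}\beta+\varepsilon_i+\xi_i,\qquad W_i=X_i+U_i,\qquad i=1,\ldots,N,
$$

with $\|\beta\|\le1$, $P(|\varepsilon_i|\le1)\ge\alpha$, and $\sum_i|\xi_i|\le\sqrt n$. Write $P_N$ for the sample average, and $\widehat\Gamma$ for the sample covariance of $W$ (with divisor $N$) minus $\Sigma$.

*The idea.* Consider the linear model, and put $T=\beta^{\mathrm T}W$. Changing $\beta^{\mathrm T}U$ by $u$ moves $(T,Y)$ to $(T+u,Y)$. Changing $\beta^{\mathrm T}X$ by $u$ moves it to $(T+u,Y+u)$. Suppose that a function $h$ satisfies

$$
Eh(T+u,Y)=0,\qquad Eh(T+u,Y+u)=u\qquad\text{for all }u. \tag{2}
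$$

These are convolution equations for $E(h|U)$ and $E(h|X)$. In a suitable class of entire functions they force $E(h|U)=0$ and $E(h|X)=\beta^{\mathrm T}(X-EX)$. Thus $E(Wh)=\operatorname{cov}(X)\beta$, and $h$ can replace $Y$ in the correction for attenuation.

Equations (2) involve only the law of $(T,Y)$, so no latent distribution has to be estimated. We will solve them, up to a negligible remainder, by a function that is bounded in $y$ and has size of order $1/\alpha$.

*The estimator.* Choose $\delta$ with

$$
N\delta^2\ge s\log(ed/s). \tag{3}
$$

If $\delta\ge\alpha$, set $\widehat\beta=0$. Otherwise let $M=\lceil\log_2(\alpha/\delta)\rceil$, and define

$$
k(y)=\frac{6(y-\sin y)}{y^3},\qquad \psi(y)=\int_0^yk(x)\,dx,\qquad K_m=\frac m{\rho^2},
$$

where $\rho>0$ is a small constant depending only on $\kappa$. The function $\psi$ is bounded and increasing. For a trial value $b$, let $\bar T$ be $b^{\mathrm T}W$ clipped at $\pm L_\delta$, where $L_\delta=8\kappa\{\log(1/\delta)\}^{1/2}$. Let $\widehat h_b$ be the linear combination of the $2M$ functions

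$$
t^{m-1},\qquad t^{m-1}\psi(y/K_m),\qquad m=1,\ldots,M,
$$

that satisfies

$$
P_N\widehat h_b(\bar T+u,Y)\equiv0,\qquad
P_N\widehat h_b(\bar T+u,Y+u)=u+O(u^{M+1})\quad(u\to0). \tag{4}
$$

Matching Taylor coefficients gives $2M$ linear equations. If they are singular, set $\widehat h_b=0$. Letting the scale $K_m$ grow with the degree keeps this system stable as $M$ increases. The corrected estimating function is

$$
\Psi(b)=P_N\{W\widehat h_b(\bar T,Y)\}-\widehat\Gamma b. \tag{5}
$$

We impose sparsity by iterative hard thresholding (Blumensath and Davies 2009; Jain, Tewari, and Kar 2014). Starting at $b_0=0$, set

$$
b_{r+1}=\Pi\,\mathcal H\{b_r+\Psi(b_r)/(4\kappa^2)\}. \tag{6}
$$

Here $\mathcal H$ keeps the $s^*=\min\{d,\,s+\lceil256\kappa^8s\rceil\}$ entries of largest magnitude, and $\Pi$ is projection onto the unit ball. The estimator $\widehat\beta$ is the iterate after $\lceil16\kappa^4\log N\rceil$ steps. It takes polynomially many arithmetic operations and evaluations of $\psi$ and its derivatives.

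**Theorem 1.** Suppose that model (1), either (L) or (PL), assumption (I), and the regularity conditions (a) and (b) hold. Let $\delta$ satisfy (3).

(1) With probability at least $1-\exp(-N\delta^2)$,

$$
\|\widehat\beta-\beta\|\le C\sigma\min(1,\delta/\alpha).
$$

(2) If $\alpha\le0.9$, then for every estimator there is a law satisfying these assumptions under which, with probability at least $c$, its error is at least

$$
c\,\sigma\min\left\{1,\ \frac1\alpha\sqrt{\frac{s\log(ed/s)}n}\right\}.
$$

This remains true if $X$ is observed and $\varepsilon$ is normal.

The two bounds match, and $\alpha$ may tend to zero with $n$. In particular, for $\alpha\le0.9$, uniformly consistent estimation of $\beta/\sigma$ is possible exactly when $n\alpha^2/\{s\log(ed/s)\}\to\infty$.

*Remark 1.* Section A.1 also proves three extensions of part (1).

(i) Replacing $\Sigma$ by an estimate $\widehat\Sigma$ adds at most $C\sigma\sup|v^{\mathrm T}(\widehat\Sigma-\Sigma)b|$ to the bound, the supremum being over $2s^*$-sparse unit vectors. This term carries no factor $1/\alpha$.

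(ii) The choice $M=\lceil\log_2N\rceil$ does not use $\alpha$, and gives the same bound whenever $\delta\log N\le c\alpha$.

(iii) Fix $\gamma>0$. An adversary who sees all the data may also overwrite up to $N\delta^{1+\gamma}$ responses. The bound then holds with probability at least $1-2\exp(-N\delta^2)$, with $C$ depending also on $\gamma$.

For variable selection, put $\widehat J=\{j:|\widehat\beta_j|>\lambda\}$. Let $\widetilde\beta$ be zero outside $\widehat J$. On $\widehat J$, compute it by rerunning (4)–(6) with these covariates only, omitting $\mathcal H$ and using $\delta_0=(\log N/N)^{1/2}$, $M=\lceil\log_2N\rceil$, and $\lceil\log^2N\rceil$ steps. Let $J$ be the support of $\beta$.

**Theorem 2.** Under the conditions of Theorem 1, the following hold.

(1) If $\lambda\ge C\sigma\delta/\alpha$ and $\min_{j\in J}|\beta_j|>2\lambda$, then $\widehat J=J$ with probability at least $1-\exp(-N\delta^2)$.

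(2) Let $s,\sigma,\alpha,\kappa,\beta_J$, and $\nu$ be fixed, with $\|\beta\|<\sigma$ and $\log d=o(n)$. Choose $\delta\to0$ satisfying (3) and $N\delta^2\to\infty$, and $\lambda\to0$ with $\lambda/\delta\to\infty$. Then $P(\widehat J=J)\to1$, and

$$
\sqrt N(\widetilde\beta_J-\beta_J)=N^{-1/2}\sum_{i=1}^N\zeta_i+o_p(1).
$$

Given the $Z$'s, the $\zeta_i$ are independent and centered, and $\|\zeta_i\|$ is at most a constant times $(1+\|W_{iJ}\|)^2e^{\|W_{iJ}\|}$, whatever the value of $Y_i$. Their average conditional covariance matrix $V_n$ is bounded. The bounded Lipschitz distance between the conditional law of $\sqrt N(\widetilde\beta_J-\beta_J)$ and the normal law with mean zero and covariance $V_n$ tends to zero.

Thus the procedure has the oracle property of Fan and Li (2001), without ellipticity or any moment of the response.

## 3. MEASUREMENT ERRORS THAT DEPEND ON THE COVARIATES

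The classical correction remains valid if (I) is weakened to

**(M)** $E(U|X,Z)=0$ and $E(UU^{\mathrm T}|X,Z)=\Sigma_{uu}$, with $\Sigma_{uu}$ known.

The argument for (2) then fails, but another correction is available when most responses are inliers. Like Kotlarski (1967) and Ben-Moshe (2021), we use derivatives of a log characteristic function. In the linear model, put

$$
a(t)=\frac{E(We^{\mathrm itY})}{Ee^{\mathrm itY}},\qquad
B(t)=\frac{E(WW^{\mathrm T}e^{\mathrm itY})}{Ee^{\mathrm itY}}-a(t)a(t)^{\mathrm T}-\Sigma .
$$

The characteristic function of $\varepsilon$ cancels from these ratios, and $a'(t)=\mathrm iB(t)\beta$. Integrating this identity gives an equation in which $Y$ appears only through $e^{\mathrm itY}$. With $\widehat a$ and $\widehat B$ computed from the working sample, define

$$
\Psi^\dagger(b)=\frac1{t_0}\left\{\operatorname{Im}\widehat a(t_0)-\int_0^{t_0}\operatorname{Re}\widehat B(t)\,dt\;b\right\}.
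$$

Let $\widehat\beta^\dagger$ be the result of (6) with $\Psi^\dagger$ in place of $\Psi$. Set it to zero if $P_Ne^{\mathrm itY}$ vanishes somewhere on $[0,t_0]$.

**Theorem 3.** Suppose that model (1), either (L) or (PL), assumption (M), and conditions (a) and (b) hold with $\alpha>1/2$. There are $t_0>0$ and $C$, depending only on $(\kappa,\alpha)$, such that for every $\delta$ satisfying (3),

$$
P\{\|\widehat\beta^\dagger-\beta\|\le C\sigma\delta\}\ge1-\exp(-N\delta^2).
$$

No method can lower the constant $1/2$.

**Theorem 4.** Fix $\alpha<1/2$ and $0<\gamma<1/2$. Take $d=s=\sigma=1$ and $\Sigma_{uu}=2$, in either setting (L) or (PL). There is $c=c(\alpha,\gamma)>0$ with the following property. For all large $n$ and every estimator $b_n$, some law satisfying model (1), that setting, (M), (a), and (b) has

$$
P\{|b_n-\beta|\ge c(\log n)^\gamma n^{-1/2}\}\ge1/4.
$$

Theorems 1 and 4 show that independence of $U$ and $X$, which does not affect the rate of the classical correction, changes the attainable rate once $\alpha<1/2$.

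## 4. DISCUSSION

Under the conditions of Theorem 1, the information used by the classical correction suffices for optimal robust estimation in high dimensions, given a bound on $\|\beta\|$. Under conditional moment assumptions alone, Theorems 3 and 4 locate the threshold for root-$n$ estimation at $\alpha=1/2$. The case $\alpha=1/2$ and the exact rate below it remain open.

The model error is assumed independent of the other variables. Hence the heteroscedastic errors and the dependent elliptical errors allowed by Liang and Li (2009) are not covered. Optimality refers to the class in (1), in which the same $\sigma$ bounds $\|\beta\|$ and the inlying errors. A better bound may be possible when both $\Sigma_{uu}$ and those errors are very small. Our constants are conservative, and we report no numerical study. Data-driven tuning and estimation of $V_n$ need further work.

## APPENDIX: ASSUMPTIONS AND TECHNICAL DETAILS

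*Regularity Conditions.* For some $\kappa\ge4$, almost surely:

(a) $E[\exp\{(v^{\mathrm T}X)^2/\kappa^2\}|Z]\le2$ and $E[\exp\{(v^{\mathrm T}U)^2/\kappa^2\}|Z]\le2$ for all unit vectors $v$;

(b) the smallest eigenvalue of $\operatorname{cov}(X|Z)$ is at least $\kappa^{-2}$.

We take $\sigma=1$. For the upper bounds we condition on all the $Z$'s. The working observations are then independent, and the $\xi_i$ are constants with $N^{-1}\sum|\xi_i|\le2\delta$.

Let $(X,U,\varepsilon)$ have the average of the $N$ laws of $(X_i,U_i,\varepsilon_i)$, and put

$$
S=\beta^{\mathrm T}X,\quad S_b=b^{\mathrm T}X,\quad V=b^{\mathrm T}U,\quad T=S_b+V,\quad Y=S+\varepsilon,\quad \Gamma=\operatorname{cov}(X).
$$

Under this law, $\varepsilon$ is independent of $(X,U)$, $E(U|X)=0$, and $E(UU^{\mathrm T}|X)=\Sigma$. Under (I), the three variables are independent, because only the law of $X_i$ varies with $i$. The eigenvalues of $\Gamma$ lie in $[\kappa^{-2},4\kappa^2]$. Also $E\exp\{(v^{\mathrm T}W_i)^2/(4\kappa)^2\}\le2$ for $\|v\|\le1$, so

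$$
P(|v^{\mathrm T}W_i|>L_\delta)\le2\delta^4. \tag{A.1}
$$

Let $\mathcal B$ be the set of $2s^*$-sparse vectors in the unit ball, and put $\|x\|_*=\sup_{v\in\mathcal B}|v^{\mathrm T}x|$.

**Lemma A.1.** The function $\psi$ is entire, $k(y)\asymp(1+y^2)^{-1}$ on $\mathbb R$, and $k\ge1/2$ on $[-1,1]$. For an absolute constant $A\ge1$, all $l\ge0$, and all real $x,y$,

$$
|\psi^{(l)}(y)|\le A,\qquad |k^{(l)}(y)|\le Ak(y),\qquad |k(y+x)-k(y)|\le(e^{A|x|}-1)k(y).
$$

*Proof.* We have $k(y)=3\int_0^1(1-t)^2\cos(ty)\,dt$. This and the closed form of $k$ give the first three assertions, the boundedness of $\psi$, and $|k^{(l)}|\le1$. For $l\ge1$, the function $g(t)=t^l(1-t)^2$ satisfies $g(0)=g(1)=g'(1)=0$, $|g'(0)|\le1$, and $\int_0^1|g''|\le4$. Two integrations by parts give $|k^{(l)}(y)|\le15/y^2$. Hence $|k^{(l)}|\le Ak$. The last inequality follows from $|(\log k)'|\le A$. ∎

**Lemma A.2.** Suppose that $\|\Psi(b)-\Gamma(\beta-b)\|_*\le\|b-\beta\|/(2\kappa^2)+e_0$ for all $b\in\mathcal B$. Then the iterates (6) satisfy $\|b_r-\beta\|\le\{1-1/(16\kappa^4)\}^r+Ce_0$.

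*Proof.* The argument follows Jain et al. (2014). Put $\omega=1/(4\kappa^4)$ and $x=b_r+\Psi(b_r)/(4\kappa^2)$, and let $I$ be the set kept by $\mathcal H$. Since $\|\mathrm{Id}-\Gamma/(4\kappa^2)\|\le1-\omega$,

$$
\|(x-\beta)_{I\cup J}\|\le(1-\omega/2)\|b_r-\beta\|+e_0.
$$

If $s^*<d$, each entry of $x$ on $J\setminus I$ is no larger in magnitude than any of the at least $s^*-s$ entries on $I\setminus J$, where $\beta$ vanishes. Thus

$$
\|x_{J\setminus I}\|\le\{s/(s^*-s)\}^{1/2}\|(x-\beta)_{I\cup J}\|\le(\omega/4)\|(x-\beta)_{I\cup J}\|.
$$

If $s^*=d$, then $J\setminus I$ is empty. Now $\mathcal Hx-\beta=(x-\beta)_{I\cup J}-x_{J\setminus I}$, and $\Pi$ preserves supports and does not increase the distance to $\beta$. So $\|b_{r+1}-\beta\|\le(1-\omega/4)\|b_r-\beta\|+2e_0$. ∎

Put $\chi_{00}=1$ and $\chi_{ml}(y)=\psi^{(l)}(y/K_m)$ for $1\le m\le M$ and $l\ge0$. Let $\mathfrak m(b)$ be the array of the scalars and vectors

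$$
\mu_{mjl}=E\{T^j\chi_{ml}(Y)\}/j!,\qquad w_{mj}=E\{WT^j\chi_{m0}(Y)\}/j!,\qquad j\ge0.
$$

Let $\widehat{\mathfrak m}(b)$ be its sample version, with $\bar T$ in place of $T$. The norm of an array is the supremum of the numbers $|\mu_{mjl}|/(1+m+j+l)$ and $\|w_{mj}\|_*/(1+m+j)$. Below, $\rho\le1/4$, constants $C$ do not depend on $\rho$, and constants $C_\rho$ may.

**Lemma A.3.** Let $\delta<1$ satisfy (3). With probability at least $1-\exp(-N\delta^2)$,

$$
\sup_{b\in\mathcal B}\|\widehat{\mathfrak m}(b)-\mathfrak m(b)\|\le C\delta,\qquad
\sup_{b\in\mathcal B}\|(\widehat\Gamma-\Gamma)b\|_*\le C\delta.
$$

*Proof.* We have $|t|^j/j!\le e^{|t|}$, and each $\chi_{ml}$ is bounded by $A$ and is $A$-Lipschitz. By (A.1) and the Cauchy–Schwarz inequality,

$$
\|E\widehat{\mathfrak m}(b)-\mathfrak m(b)\|\le C\Big(\delta^2+N^{-1}\sum|\xi_i|\Big). \tag{A.2}
$$

Fix $(m,j,l)$. Let $f_{v,b}$ be $\bar T^j\chi_{ml}(Y)/j!$, with or without the factor $v^{\mathrm T}W$. For $(v,b)$ and $(v',b')$ in $\mathcal B^2$ at distance $r$, the increment of $f$ is at most $A\Xi\Theta$ in absolute value, where

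$$
\Xi=|(v-v')^{\mathrm T}W|+(1+|v'^{\mathrm T}W|)\,|(b-b')^{\mathrm T}W|,\qquad
\Theta=\exp\{\max(|\bar T_b|,|\bar T_{b'}|)\}.
$$

For each working observation, $\Theta\le e^{L_\delta}\le C/\delta$, $E\Theta^4\le C$, and $(E\Xi^{2q})^{1/2}\le q!(Cr)^q$. The $q$th absolute moment of the increment is therefore at most $q!(Cr)^q\delta^{2-q}$ for $q\ge2$. By Bernstein's inequality, for $x\ge1$, its centered sample average exceeds $Crx\delta$ in absolute value with probability at most $2\exp(-xN\delta^2)$. The same holds for $f_{0,0}$ with $r=1$.

By (3), $\mathcal B^2$ has a $2^{-i}$-net of log-cardinality at most $C(i+1)N\delta^2$. Apply the preceding bound to the links between successive nets, with $x=C'(1+i+m+j+l)$. For large $C'$, a union bound over all links and all $(i,m,j,l)$ has total probability at most $\exp(-N\delta^2)/2$. Summing over $i$ gives $\sup_b\|\widehat{\mathfrak m}(b)-E\widehat{\mathfrak m}(b)\|\le C\delta$.

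The same argument for $v^{\mathrm T}W$ and $(v^{\mathrm T}W)(b^{\mathrm T}W)$ gives the second assertion, since $\operatorname{cov}(W)=\Gamma+\Sigma$. ∎

Equations (4) and the vector $P_N\{W\widehat h_b(\bar T,Y)\}$ depend on the data only through finitely many entries of $\widehat{\mathfrak m}(b)$. They can therefore be written for any complex array $\mathfrak n$. Denote the resulting vector by $\Phi(\mathfrak n)$. The next lemma is the main step.

**Lemma A.4.** Assume (I). There are $C_0$ and $\rho_0>0$, depending only on $\kappa$, such that the following holds for $\rho\le\rho_0$ and $b\in\mathcal B$. If $\|\mathfrak n-\mathfrak m(b)\|\le\tau\le\rho\alpha/M$, then equations (4) for $\mathfrak n$ have a unique solution, and

$$
\|\Phi(\mathfrak n)-\Gamma\beta\|_*\le C_0\rho\|b-\beta\|+C_\rho(\tau/\alpha+2^{-M}).
$$

*Proof.* **Step 1: Norms and an expansion.** Put $p_i(u)=(\rho u)^i/i!$. For $F=\sum_iF_ip_i$, define $[F]_r=\sum_ir^{-i}|F_i|$ for $r=1,2$. Since $p_i'=\rho p_{i-1}$,

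$$
[F']_r\le r\rho[F]_r,\qquad |F(x)|\le e^{r\rho|x|}[F]_r,\qquad [F(\cdot+x)-F]_r\le(e^{r\rho|x|}-1)[F]_r.
$$

For small $\rho$, we have $Ee^{2\rho|\vartheta|}\le3/2$ for $\vartheta=V$ and for $\vartheta=S_b$. Hence, whenever $[F]_2<\infty$,

$$
[F]_2\le2[EF(\cdot+\vartheta)]_2. \tag{A.3}
$$

Multiplying two Taylor series gives, for $r=0,1$,

$$
p_{m-1}(t+u)\,\psi^{(r)}\Big(\frac{y+u}{K_m}\Big)
=\sum_{j<m}\sum_{l\ge0}\rho^{j+l}\theta_{mjl}\frac{t^j}{j!}\psi^{(r+l)}\Big(\frac y{K_m}\Big)p_{m-1-j+l}(u), \tag{A.4}
$$

where

$$
\theta_{mjl}=\binom{m-1-j+l}{l}m^{-l}\le1,\qquad \theta_{m00}=\theta_{m01}=1.
$$

The inequality follows from $\binom{i+l}l\le(i+1)^l$. The series converges absolutely in $[\cdot]_1$.

Put $d_m=Ek(\varepsilon/K_m)$, so that $d_m\ge\alpha/2$. Lemma A.1 and the independence of $\varepsilon$ from $(S,T)$ give

$$
|\mu_{mj0}|\le C,\qquad |\mu_{mjl}|\le Cd_m\ \ (l\ge1),\qquad |\mu_{m01}-d_m|\le C\rho^2d_m. \tag{A.5}
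$$

For example, $|\mu_{mjl}|\le AE\{e^{|T|+A|S|}\}\,d_m$ for $l\ge1$. These bounds are relative to $d_m$, which is why they are uniform in $\alpha$.

**Step 2: Solving the equations.** Write

$$
h(t,y)=a(t)+\sum_{m=1}^Mc_mq_m(t,y),\qquad q_m(t,y)=\frac{p_{m-1}(t)\psi(y/K_m)}{\rho^2d_m},
$$

with $a=\sum_{j<M}a_jp_j$. Define

$$
\mathcal AF=\sum_j\mu_{0j0}F^{(j)},\qquad
Q_m=\frac1{\rho^2d_m}\sum_{j<m}\rho^j\mu_{mj0}\,p_{m-1-j},
$$

$$
D_m=\frac1{\rho^2d_m}\sum_{j<m}\sum_{l\ge1}\rho^{j+l}\theta_{mjl}\,\mu_{mjl}\,p_{m-1-j+l}.
$$

By (A.4),

$$
H_0:=Eh(T+\cdot,Y)=\mathcal Aa+\sum c_mQ_m,\qquad
H_1:=Eh(T+\cdot,Y+\cdot)=H_0+\sum c_mD_m.
$$

A superscript $\mathfrak n$ means that the $\mu$'s are taken from $\mathfrak n$, with $d_m$ unchanged. Let $\mathcal P_M$ delete the terms of degree above $M$. Equations (4) are then

$$
\mathcal P_M\sum c_m\,\rho D_m^{\mathfrak n}=p_1,\qquad
\mathcal A^{\mathfrak n}a=-\sum c_mQ_m^{\mathfrak n}. \tag{A.6}
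$$

The term $(j,l)=(0,1)$ of $\rho D_m$ is $(\mu_{m01}/d_m)p_m$, and every other term carries a positive power of $\rho$. By (A.5),

$$
[\rho D_m^{\mathfrak n}-p_m]_1\le C\rho+CM\tau/\alpha\le C\rho.
$$

Also $D_m^{\mathfrak n}$ has no constant term. The matrix of the first system in (A.6) is thus within $C\rho$ of the identity in the $\ell_1$ operator norm. For small $\rho$ it is invertible, and

$$
|c_1-1|+\sum_{m\ge2}|c_m|\le C\rho. \tag{A.7}
$$

Likewise, $[\mathcal A^{\mathfrak n}F-F]_1\le C\rho[F]_1$ and $[Q_m^{\mathfrak n}]_1\le C_\rho/\alpha$. So the second system has a unique solution, and $[a]_1\le C_\rho/\alpha$. From now on the coefficients of $h$ are held fixed in all expectations.

**Step 3: Calibration error.** We have $[(\mathcal A-\mathcal A^{\mathfrak n})a]_2\le C\tau[a]_1$. Uniformly in $m$,

$$
[Q_m-Q_m^{\mathfrak n}]_2+[D_m-D_m^{\mathfrak n}]_2
\le\frac{2\tau}{\rho^2\alpha}\sum_{j<m}\sum_{l\ge0}(1+m+j+l)\frac{\rho^{j+l}}{2^{m-1-j+l}}
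\le\frac{C_\rho\tau}\alpha.
$$

The part of $\sum c_mD_m^{\mathfrak n}$ of degree above $M$ has $[\cdot]_2$-norm at most $C2^{-M}/\rho$. Writing $\mathrm{id}(u)=u$ and $\eta=\tau/\alpha+2^{-M}$, we obtain from (A.6) that

$$
[H_0]_2+[H_1-\mathrm{id}]_2\le C_\rho\eta. \tag{A.8}
$$

Moreover,

$$
E(Wh)=\sum_ja_j\rho^jw_{0j}+\sum_mc_md_m^{-1}\rho^{m-3}w_{m,m-1},
$$

and $\Phi(\mathfrak n)$ is the same expression with the $w$'s taken from $\mathfrak n$. Therefore

$$
\|\Phi(\mathfrak n)-E(Wh)\|_*\le C_\rho\tau/\alpha. \tag{A.9}
$$

**Step 4: The measurement error.** Let $G_0(v)=Eh(S_b+v,Y)$, a polynomial in $v$. By independence, $E(h|U)=G_0(V)$ and $H_0=EG_0(\cdot+V)$. By (A.3) and (A.8), $[G_0]_2\le C_\rho\eta$. Since $|G_0(V)|\le e^{2\rho|V|}[G_0]_2$,

$$
\|E(Uh)\|\le C_\rho\eta. \tag{A.10}
$$

**Step 5: The latent covariate.** Let $G(t,y)=Eh(t+V,y+\varepsilon)$, so that $E(h|X)=G(S_b,S)$. We have $\partial_yq_m(t,y)=p_{m-1}(t)k(y/K_m)/(md_m)$. Apply (A.4) with $r=1$ at $(t+V,y+\varepsilon)$, take expectations, and bound the terms as in (A.5). This gives

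$$
[E\,\partial_yq_m(t+V+\cdot,\,y+\varepsilon+\cdot)-p_{m-1}/m]_1\le C\rho e^{C(|t|+|y|)}.
$$

Together with (A.7), it follows that $[\partial_yG(t+\cdot,y+\cdot)-1]_1\le C\rho e^{C(|t|+|y|)}$. Hence the random function

$$
R(u)=\int_{S_b}^S\{\partial_yG(S_b+u,y+u)-1\}\,dy
$$

satisfies $(E[R]_1^2)^{1/2}\le C\rho\|b-\beta\|$.

Put $F(x)=G(x,x)-x+ES$, which has finite norm by (A.4). Then

$$
G(S_b+u,S+u)=S-ES+u+F(S_b+u)+R(u). \tag{A.11}
$$

Taking expectations gives $EF(S_b+\cdot)=H_1-\mathrm{id}-ER$. By (A.3) and (A.8), $[F]_2\le C_\rho\eta+C\rho\|b-\beta\|$. Now set $u=0$ in (A.11), multiply by $X$, and take expectations. Since $E\{X(S-ES)\}=\Gamma\beta$,

$$
\|E(Xh)-\Gamma\beta\|\le C_\rho\eta+C\rho\|b-\beta\|.
$$

Adding (A.9) and (A.10) proves the lemma. ∎

### A.1 Proof of Theorem 1

Fix $\rho\le\rho_0$ with $C_0\rho\le1/(2\kappa^2)$. Since $\|\widehat\beta-\beta\|\le2$ always holds, we may assume that $\delta/\alpha$ is below a small constant. Then $M\delta/\alpha$ is small and $2^{-M}\le\delta/\alpha$. On the event of Lemma A.3, Lemma A.4 applies to $\widehat{\mathfrak m}(b)$ for every $b\in\mathcal B$, with $\tau=C\delta$. Thus

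$$
\|\Psi(b)-\Gamma(\beta-b)\|_*\le\|b-\beta\|/(2\kappa^2)+C\delta/\alpha.
$$

Lemma A.2 gives $\|\widehat\beta-\beta\|\le N^{-1}+C\delta/\alpha$. This proves part (1), because $\delta\ge N^{-1/2}$.

Part (2) is the usual lower bound for normal regression (Raskutti, Wainwright, and Yu 2011). Fix an admissible law for $U$. Take $\nu=0$, $X$ standard normal and independent of $Z$, and $\varepsilon$ centered normal with standard deviation $1/(3\alpha)$. The function $\alpha\mapsto P(|\varepsilon-\varepsilon'|\le1)$ is concave, tends to zero at zero, and exceeds $0.9$ at $0.9$. So it is at least $\alpha$, as is the larger probability $P(|\varepsilon|\le1)$.

Even if $X$ is observed, the Kullback–Leibler divergence between the samples with coefficients $\beta$ and $0$ is $9n\alpha^2\|\beta\|^2/2$. The Varshamov–Gilbert construction gives at least $\max[2,\exp\{cs\log(ed/s)\}]$ unit $s$-sparse vectors at mutual distance at least $c$. Multiply them by a small constant times $\min[1,\alpha^{-1}\{s\log(ed/s)/n\}^{1/2}]$, and add the zero vector. Each divergence is then at most one tenth of the logarithm of the number of nonzero vectors. Fano's method (Tsybakov 2009, Theorem 2.5) proves part (2).

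We turn to Remark 1. In (i), the error in $\Sigma$ is added to $e_0$ in Lemma A.2. For (ii), the proof used only that $2^{-M}\le\delta/\alpha$ and that $M\delta/\alpha$ is small.

For (iii), put $\eta=\delta^{1+\gamma}$. For fixed $v$ and a fixed set $O$ of at most $\eta N$ indices, $\sum_{i\in O}|v^{\mathrm T}W_i|$ has mean and sub-Gaussian variance parameter at most $C\eta N$. Take a union bound over $O$ and over $1/2$-nets for each support of $v$. With probability at least $1-\exp(-N\delta^2)$,

$$
\sup_{O,\ v\in\mathcal B}N^{-1}\sum_{i\in O}(1+|v^{\mathrm T}W_i|)\le C\{\eta\sqrt{\log(e/\eta)}+\delta\sqrt\eta\}.
$$

Overwriting the responses in $O$ changes $\widehat{\mathfrak m}(b)$ by at most $2Ae^{L_\delta}$ times this amount. As $e^{L_\delta}$ grows more slowly than any power of $1/\delta$, the change is at most $C_\gamma\delta$. The proof of part (1) therefore applies. ∎

### A.2 Proof of Theorem 2

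Part (1) follows from Theorem 1, and it gives $P(\widehat J=J)\to1$ in part (2). It remains to study the refit on the fixed set $J$. Delete the other coordinates, so that $\mathcal B$ is the unit ball in a fixed dimension. Constants may now depend on all the fixed quantities.

By Lemma A.4, the rational map $\Phi$ is holomorphic and bounded on a complex ball of radius $c/M$ about $\mathfrak m(\beta)$. By Cauchy's estimate, its second derivative is $O(M^2)$ on the ball of half that radius. The map $b\mapsto\mathfrak m(b)$ has bounded first and second derivatives.

Let $\Phi'$ be the derivative of $\Phi$ at $\mathfrak m(\beta)$, and put $L=\Phi'\circ\mathfrak m'(\beta)$. Compare Taylor's formula with Lemma A.4 at increments of size $N^{-1/2}$, first in the array and then in $b$. Since $2^{-M}\le1/N$ and $M^2N^{-1/2}\to0$, this gives

$$
\Phi\{\mathfrak m(\beta)\}=\Gamma\beta+O(N^{-1}),\qquad \|\Phi'\|\le C,\qquad \|L\|\le1/(2\kappa^2)+o(1).
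$$

Repeat the chaining of Lemma A.3 on the ball $\|b-\beta\|\le C\delta_0$, with all net radii multiplied by $C\delta_0$. Use (A.2), noting that $\sum|\xi_i|=O(1)$ because $\nu$ is fixed. With probability tending to one, uniformly on this ball,

$$
\widehat{\mathfrak m}(b)-\mathfrak m(\beta)=\mathfrak m'(\beta)(b-\beta)+\{\widehat{\mathfrak m}(\beta)-E\widehat{\mathfrak m}(\beta)\}+O(\delta_0^2).
$$

Let $\mathfrak m_i$ be the contribution of observation $i$, so that $\widehat{\mathfrak m}(\beta)=N^{-1}\sum\mathfrak m_i$. Let $\zeta_i^\circ$ be

$$
\Phi'\mathfrak m_i-(W_i-EW)(W_i-EW)^{\mathrm T}\beta
$$

minus its expectation. Expanding both terms of (5), we obtain on the same ball

$$
\Psi(b)=-(\Gamma-L)(b-\beta)+N^{-1}\sum\zeta_i^\circ+O(M^2\delta_0^2).
$$

The remainder is $o(N^{-1/2})$.

By Lemmas A.2–A.4, the iterates enter this ball within $C\log N$ steps and stay there. There $\Psi=O(\delta_0)$, and $\|\beta\|<1$, so the projection is inactive. The matrix $\mathrm{Id}-(\Gamma-L)/(4\kappa^2)$ has norm at most $1-c$. After $\lceil\log^2N\rceil$ steps, therefore,

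$$
\widetilde\beta-\beta=(\Gamma-L)^{-1}N^{-1}\sum\zeta_i^\circ+o_p(N^{-1/2}).
$$

Put $\zeta_i=(\Gamma-L)^{-1}\zeta_i^\circ$. Since $\|\mathfrak m_i\|\le A(1+\|W_i\|)e^{\|W_i\|}$, the stated bound on $\zeta_i$ holds. Its third moments are thus bounded uniformly in $i$, $n$, and the $Z$'s. Lyapunov's theorem, applied along subsequences on which $V_n$ converges, completes the proof. ∎

### A.3 Proof of Theorem 3

Constants may depend on $\alpha$, and we may assume that $\delta$ is small. For $t\ge0$,

$$
\cos(tY_i)\ge2I(|\varepsilon_i|\le1)-1-t(1+|X_i^{\mathrm T}\beta+\xi_i|).
$$

Choose $t_0$ small. By Hoeffding's inequality and (a), the real parts of both $Ee^{\mathrm itY}$ and $P_Ne^{\mathrm itY}$ are at least $\alpha-1/2$ on all of $[0,t_0]$, outside an event of probability $Ce^{-cN}\le\exp(-N\delta^2)/2$.

Under the average law, (M) and the independence of $\varepsilon$ give

$$
a(t)=\frac{E(Xe^{\mathrm itS})}{Ee^{\mathrm itS}},\qquad
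B(t)=\frac{E(XX^{\mathrm T}e^{\mathrm itS})}{Ee^{\mathrm itS}}-a(t)a(t)^{\mathrm T}.
$$

Hence $a'=\mathrm iB\beta$, $a(0)$ is real, and $\|B(t)-\Gamma\|\le Ct$. The population version of $\Psi^\dagger(b)$ is thus $\bar B(\beta-b)$, where $\bar B=t_0^{-1}\int_0^{t_0}\operatorname{Re}B(t)\,dt$. For small $t_0$, $\|\bar B-\Gamma\|\le1/(2\kappa^2)$.

Let $e(t)$ be the supremum over $v,b\in\mathcal B$ of the absolute differences between the sample and population means of

$$
e^{\mathrm itY},\qquad (v^{\mathrm T}W)e^{\mathrm itY},\qquad (v^{\mathrm T}W)(b^{\mathrm T}W)e^{\mathrm itY}.
$$

For each fixed $t$, the proof of Lemma A.3 with $\Theta=1$ gives $P\{e(t)>Cx\delta\}\le\exp(-xN\delta^2)$ for all $x\ge1$. So $e(t)$ has $L_q$ norm at most $C\delta$ for $q=N\delta^2$. The inequalities of Minkowski and Markov show that

$$
e(0)+e(t_0)+t_0^{-1}\int_0^{t_0}e(t)\,dt\le C\delta
$$

with probability at least $1-\exp(-N\delta^2)/2$. No bound on $\sup_te(t)$ is needed.

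On the two events, the bound on $e(0)$ and the lower bound on the denominators give $\sup_t\|\widehat a(t)\|_*\le C$. Therefore

$$
\|\widehat a(t)-a(t)\|_*+\sup_{b\in\mathcal B}\|\{\widehat B(t)-B(t)\}b\|_*\le Ce(t).
$$

Lemma A.2 now applies to $\Psi^\dagger$ with $e_0=C\delta$. ∎

### A.4 Proof of Theorem 4

We hide a change of slope in the frequencies that the model error removes. For a sequence $f$ on the integers, write $\check f(\theta)=\sum_jf_je^{\mathrm ij\theta}$. Take $\nu=0$ and $Z$ independent of all other variables.

**Step 1: The model error.** Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For small $r>0$, define a real sequence $g$ by

$$
\check g(\theta)=\tfrac12(1+e^{\mathrm i\theta})\,\chi\{(\theta-\pi)/r\},\qquad0\le\theta\le2\pi.
$$

This function is supported on an interval of length $4r$, with $|\check g|\le Cr$ and $|\check g''|\le C/r$. Thus $|g_j|\le C\min(r^2,j^{-2})$.

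The probability sequence $F_j=rk(rj)/(3\pi)$ has $\check F(\theta)=(1-|\theta|/r)_+^2$ on $[-\pi,\pi]$. By Lemma A.1, $|g_j|\le C_1rF_j$ for an absolute constant $C_1$. Hence

$$
f_j=\frac{\frac12I(j\in\{0,1\})-g_j+2C_1rF_j}{1+2C_1r}
$$

is a probability sequence, and $\check f=0$ on $[\pi-r,\pi+r]$. Both $f_0$ and $f_1$ are at least $1/(2+4C_1r)$. Since $\alpha<1/2$, we can fix $r$ so that $f_0\ge\alpha$ and $\sum f_j^2\ge\alpha$. For this $r$, $f_j\asymp(1+j^2)^{-1}$, and so

$$
f_{j-l}\le C(1+l^2)f_j. \tag{A.12}
$$

From now on, constants may depend on $(\alpha,\gamma)$. Put $\Delta=\lfloor(\log n)^\gamma\rfloor$, which is at least 4 for large $n$, and let $P(\varepsilon=j\Delta)=f_j$. This law satisfies the error conditions of both (L) and (PL).

Finally, choose a real, rapidly decreasing sequence $(B_j)$ with $B_0=1$ whose transform is smooth and supported in $(\pi-r,\pi+r)$. Then

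$$
(B_j)*f=0,\qquad (jB_j)*f=0. \tag{A.13}
$$

**Step 2: Two laws for $(W,S)$.** Choose $a>0$ with $\gamma(1+a)<1/2$, and put $H=\lceil\Delta^a\rceil$. The signal $S$ takes the values $x=j\Delta+\varsigma$, where $|j|\le H$ and $\varsigma=\pm1$. Under $P_0$, it has mass $p(x)=n^{-1/4}$ if $j\ne0$, and $p(\pm1)=1/2-2Hn^{-1/4}$.

Given $S=\varsigma$, let $W$ equal $2\varsigma$, $0$, and $-2\varsigma$ with probabilities $5/8$, $1/4$, and $1/8$. Given $S=x$ with $j\ne0$, let $W-x$ have mass $1/(12x^2)$ at each of $\pm(x-2)$, $\pm x$, and $\pm(x+2)$. These six atoms have total mass at most $1/18$ and contribute between $1/2$ and $2/3$ to the variance. Split the remaining mass equally between two points $\pm u_x$ in $[-2,2]$, chosen to make the variance 2.

Then $E_0(W|S)=S$ and $\operatorname{var}_0(W|S)=2$. So (M) holds with $X=S$ and $\beta=1$. Every atom $(w,x)$ with $w\in\{-2,0,2\}$ has mass at least $n^{-1/4-o(1)}$.

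Let $\eta=c_1\Delta/\sqrt n$. Obtain $P_1$ by adding signed masses $\pi(w,x)$ at those atoms. They are determined by the three moments $\pi_l(x)=\sum_{w\in\{-2,0,2\}}w^l\pi(w,x)$, which we take to be

$$
\begin{aligned}
\pi_0(x)&=\eta\varsigma B_j/(2j\Delta)\quad\text{if }j\ne0,\qquad \pi_0(\pm1)=0,\\
\pi_1(x)&=\eta xp(x)+(1+\eta)x\pi_0(x),\\
\pi_2(x)&=(2\eta+\eta^2)x^2p(x)+\{(1+\eta)^2x^2+2\}\pi_0(x).
\end{aligned}
$$

The added masses are at most $n^{-1/2+o(1)}$ in absolute value. They sum to zero because $\pi_0$ is odd in $\varsigma$. So $P_1$ is a probability law for large $n$.

Direct substitution gives $E_1(W|S)=(1+\eta)S$ and $\operatorname{var}_1(W|S)=2$. Thus (M) holds with $X=(1+\eta)S$ and $\beta=1/(1+\eta)$.

Under both laws, $|X|\le1+o(1)$ and $|U|\le3+o(1)$, except on an event of probability $n^{-1/4+o(1)}$ on which both are $o(\sqrt{\log n})$. Also $\operatorname{var}(X)\to1$. As $e^{9/16}<2$, conditions (a) and (b) hold for large $n$.

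**Step 3: The observed laws.** Fix $\varsigma$, and regard the $\pi_l$ as sequences in $j$, equal to zero for $|j|>H$. Expanding $x=j\Delta+\varsigma$, and using $B_0=1$ at $j=0$, gives

$$
\pi_0/\eta=R^0_j,\qquad
\pi_1/\eta=\tfrac12\varsigma B_j+R^1_j,\qquad
\pi_2/\eta=\tfrac12\varsigma\Delta\,jB_j+B_j+R^2_j,
$$

where, for $l=0,1,2$,

$$
\sum_j(1+j^2)|R_j^l|\le\frac C\Delta+C\Delta\sum_{|j|>H}|j|^3|B_j|+n^{-1/4+o(1)}\le\frac{C'}\Delta.
$$

The last inequality uses the rapid decrease of $B_j$ and $H\ge\Delta^a$.

By (A.13), convolution with $f$ annihilates every term except the remainders. By (A.12), $|(\pi_l*f)_j|\le C\eta f_j/\Delta$. Each $\pi(w,\cdot)$ is a fixed linear combination of $\pi_0$, $\pi_1$, and $\pi_2$.

It follows that the two laws of $(W,Y)$, where $Y=S+\varepsilon$, differ by at most $C\eta f_j/\Delta$ at each atom $(w,j\Delta+\varsigma)$ with $w\in\{-2,0,2\}$. They agree elsewhere. Under $P_0$, such an atom has mass at least $f_j/32$. Their chi-squared divergence is therefore at most $C\eta^2/\Delta^2=Cc_1^2/n$.

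For small $c_1$, the total variation distance between the two laws of the whole sample is at most $1/2$. The slopes differ by at least $\eta/2$. By Le Cam's two-point inequality, every estimator errs by at least $\eta/4$ with probability at least $1/4$ under one of the two laws. ∎
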